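# Long Blocks Save Sensing Matrices: Identifying Joint Block Sparsity Patterns Below the Spark Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the noiseless generalized multiple measurement vector (GMMV) model. Signals made of $C$ blocks of length $L$ have exactly the same set of at most $K$ non-zero blocks, and each is observed through its own $N$-row sensing matrix. One matrix can identify every such set if and only if $N\ge 2KL$. We ask how many freely designed matrices are needed when all of them are shorter than this. The answer depends on the block length, and not only on $N/L$. Fix $K\ge2$ and let $C$ grow. With $N=2KL-1$, any fixed $L$ requires $\Omega(\log C/\log\log C)$ matrices, whereas $O(\log\log C)$ suffice once $L\ge 12K^2\lceil\log_2 C\rceil^2$. The latter order is optimal for $K=2$. A saving persists a constant fraction below the bound: if $N\ge(11K/6+1/4)L$, then $o(\log C)$ matrices suffice whenever $L\to\infty$, and $O(\sqrt{\log C\log\log C})$ suffice when $L\ge 8K^32^C$. In contrast, for $2L\le N<(K+1)L$ the answer is $\Theta(\log C)$ for every block length.**

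***Keywords*—block sparse signals, generalized multiple measurement vectors, support identification, spark, subspace arrangements, Ramsey theory**

## I. INTRODUCTION

A matrix with $N$ rows can distinguish all vectors having at most $K$ non-zero blocks of length $L$ only if $N\ge2KL$ [2], [3]. We call this the spark bound. Observing several jointly sparse signals through one matrix relaxes the bound when the signals have high rank, but not in the worst case [4].

In the GMMV model, each signal has its own matrix. Heckel and Bölcskei [5] showed that this diversity helps for random signals. Baron et al. [6] recovered a common support from one measurement per random signal. For Gaussian matrices and $L=1$, Ramesh, Murthy and Tyagi [7] showed that order $(K/N)^2\log C$ signals of bounded dynamic range are necessary and sufficient when $\log C\lesssim N<K/2$. These guarantees hold with high probability, and not for all signals at once.

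The work [1], motivated by LTE cell search, introduced blocks into the GMMV model. It assumes that all signals have identical sparsity patterns, and its goal is to recover the pattern. It points out that a few matrices may be poor if the average incoherence is small. Its conditions nevertheless force at least one matrix to meet the spark bound.

In this paper, we ask what happens when *every* matrix violates that bound. Superimposed codes [8] give a first answer: $O(K^2\log C)$ matrices identify every pattern. Related schedules have been studied for channels that resolve several simultaneous users [9], [10]. One might expect $\log C$ to be the right order, with a block behaving like a single coordinate. We show that this holds when $N<(K+1)L$, but fails by an exponential margin near the spark bound. We know of no earlier sublogarithmic design for this model.

Table I lists our bounds on the least number $M^\star$ of matrices. Section II states the problem. Section III gives the designs, and Section IV gives the converses.

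**Table I.** Bounds for fixed $K\ge2$ and $2L\le N<2KL$, with $s=2KL-N$.

| Rows | Block length | $M^\star$ |
|---|---|---|
| $N<(K+1)L$ | any | $\Theta(\log C)$ |
| any | fixed | $\Omega(\log C/\log\log C)$ and $O(\log C)$ |
| $N\ge(11K/6+1/4)L$ | $L\to\infty$ | $o(\log C)$ |
| $N\ge(11K/6+1/4)L$ | $L\ge8K^32^C$ | $O(\sqrt{\log C\log\log C})$ |
| $N=2KL-s$ | $L\ge12K^2s\lceil\log C\rceil^2$ | $O(\log\log C)$, tight for $K=2$ |

*Notation:* $[C]=\{1,\dots,C\}$, $\otimes$ is the Kronecker product, $\triangle$ is symmetric difference, and logarithms are binary. For a set $U$ of block indices, $A_U$ is the submatrix formed by those blocks. Constants in $O_K(\cdot)$ depend only on $K$.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

We observe
$$y^{(m)}=\sum_{i=1}^C A_i^{(m)}x_i^{(m)},\qquad m=1,\dots,M, \tag{1}$$
where $A_i^{(m)}\in\mathbb C^{N\times L}$ and $x_i^{(m)}\in\mathbb C^L$. As in [1], each block $A^{(m)}_i$ has linearly independent columns of unit norm. The signals have *pattern* $S$ if, for every $m$, $x_i^{(m)}\neq0$ exactly when $i\in S$. Their amplitudes and correlations are arbitrary. Throughout, $K\ge2$, $C\ge2K$ and $N\ge2L$.

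**Definition 1.** A family $A^{(1)},\dots,A^{(M)}$ is *$K$-identifying* if signals with different patterns of size at most $K$ never give the same observations. The least size of such a family is $M^\star$.

**Definition 2.** A matrix $A$ *exposes* $a\in U$ in $U$ if every $z\in\ker A_U$ has $z_a=0$. Equivalently, $\operatorname{rank}A_U-\operatorname{rank}A_{U\setminus\{a\}}=L$. Otherwise $a$ is *masked* in $U$.

**Lemma 1.** *A family is $K$-identifying if and only if, for all $S\ne T$ of size at most $K$, some matrix exposes some element of $S\triangle T$ in $S\cup T$.*

**Proposition 1.** *We have $M^\star=O(K^2\log C)$, and $M^\star=1$ when $N\ge2KL$. If $N<2KL$, then no family of identical matrices is $K$-identifying. Neither is any family of matrices in which every $N$ columns are independent.*

*Proofs:* See Appendix A.

Thus Gaussian matrices almost surely fail below the spark bound, however many are used. A successful design needs deliberate dependencies. If some blocks of $U$ are dependent, then $A_U$ may fit into $N$ rows and still leave another block exposed.

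## III. SENSING MATRIX DESIGNS

### A. Prescribing Dependencies Among Blocks

Two columns parallel to a third are parallel to each other. Intersection of subspaces obeys no such rule. The next two lemmas show that long blocks can carry an arbitrary hypergraph of dependencies.

**Definition 3.** Let $p\ge2$. A *$p$-ary pencil of width $D$* is a collection of equally sized matrices $G_j(a)$, $j\in[p]$, $a\in[C]$, each with $D$ columns. For $\mathbf a\in[C]^p$, put
$$\nu(\mathbf a)=\dim\ker\sum_{j=1}^pG_j(a_j).$$
The tuple $\mathbf a$ is *singular* if $\nu(\mathbf a)>0$. We require that no tuple $(a,\dots,a)$ be singular.

**Lemma 2.** *Given such a pencil, let $W=p(2K)^{p-1}D$. There is an $N\times CL$ sensing matrix with the following property. If $|U|\le2K$ and*
$$|U|L-\lfloor L/W\rfloor\sum_{\mathbf a\in U^p}\nu(\mathbf a)\le N, \tag{2}$$
*then every $b\in U$ that occurs in no singular tuple of $U^p$ is exposed in $U$.*

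**Lemma 3.** *Let $H\subseteq[C]^p$ contain no tuple $(a,\dots,a)$. There is a pencil of width $D=p^{C^{p-1}}$ with $\nu=0$ outside $H$ and $\nu\ge D/p$ on $H$.*

*Proofs:* See Appendix B.

Lemma 3 applies the classical linearization of forms by generalized Clifford algebras [11]. For its pencil, the term subtracted in (2) is at least
$$\frac{(L-W)\,|H\cap U^p|}{p^2(2K)^{p-1}}. \tag{3}$$
Each prescribed dependency therefore saves a fraction of a block that does not shrink with $C$.

### B. Designs Near the Spark Bound

**Theorem 1.** *Let $s=2KL-N\ge1$. Then $M^\star=O(K^3\log\log C)$ under either of the following conditions:*

*(a) $L\ge12K^2s\lceil\log C\rceil^2$;*

*(b) $s\le L/(40K^2)$ and $L\ge120K^23^{C^2}$.*

*Proof:* See Appendix C.

The design labels blocks by binary strings and makes pairs dependent according to their first differing bit. This coloring is familiar from the stepping-up lemma of Ramsey theory [12]. It fails on sets that form a perfect binary tree, and dependencies among triples handle those sets.

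### C. Designs a Constant Fraction Below the Spark Bound

**Theorem 2.** *If $N\ge(11K/6+1/4)L$ and $L\ge8K^32^C$, then*
$$M^\star=O_K\big(\sqrt{\log C\,\log\log C}\big).$$

The block length here is very large. Hashing the indices shows that any growing block length already gives a saving.

**Corollary 1.** *Let $N\ge(11K/6+1/4)L$, and suppose that*
$$C_0=\min\{C,\lfloor\log(L/(8K^3))\rfloor\}$$
*is at least $(2K)^4$. Then*
$$M^\star=O_K\left(\log C\,\sqrt{\frac{\log\log C_0}{\log C_0}}\right).$$
*In particular, $M^\star=o(\log C)$ when $K$ is fixed and $L,C\to\infty$.*

*Proofs:* See Appendix D.

The proof refines an edge coloring of Mubayi [13], in the spirit of Cameron and Heath [14], with the standard coloring of shift graphs.

### D. Remarks on Decoding and Noise

The pattern can be found by testing the $O(C^K)$ candidates, each by linear algebra. We do not claim that the algorithms of [1] succeed on these matrices.

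Every $K$-identifying family also tolerates bounded noise at a high enough signal level. If $a$ is exposed in $U$, then $z\mapsto z_a$ factors through $A_U$. Hence $\|z_a\|\le\kappa\|A_Uz\|$, for a constant $\kappa$ depending only on the family. By Lemma 1, noise of norm at most $\lambda$ per observation cannot confuse two patterns if all active blocks have norm above $2\kappa\lambda$. We do not estimate $\kappa$.

## IV. CONVERSE RESULTS

The following bounds hold for all choices of sensing matrices.

### A. Short Blocks

**Theorem 3.** *Let $N<2KL$ and $\Delta=\binom{N+L}{L}$. Every $K$-identifying family satisfies*
$$C<(8K^2M)^{\Delta M}.$$
*For fixed $K$ and $L$, this gives $M^\star\ge(1-o(1))\log C/(\Delta\log\log C)$.*

*Proof:* See Appendix E.

The proof shrinks the index set as in the Erdős–Rado sunflower lemma [15]. Polynomial Ramsey bounds for algebraic hypergraphs [16] are similar in spirit.

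A Kronecker design $A^{(m)}\otimes I_L$ is $K$-identifying only if the scalar matrices $A^{(m)}$ are. Theorem 3 with $L=1$ therefore shows that such designs cannot achieve Theorems 1 and 2.

### B. Few Rows

**Theorem 4.** *If $N<(K+1)L$, then $M^\star\ge\dfrac{\log C}{K-1}-1$ for every $L$.*

*Proof:* See Appendix F.

With Proposition 1, this gives $M^\star=\Theta(\log C)$ for fixed $K$, uniformly in $L$.

### C. Arbitrary Block Lengths

**Theorem 5.** *Let $N<2KL$. For fixed $K$, $M^\star\to\infty$ as $C\to\infty$, uniformly in $N$ and $L$. For $K=2$,*
$$M^\star>\tfrac16\log\log C-1.$$

*Proof:* See Appendix G.

The case $K=2$ uses the double pigeonhole argument of Shelah's cube lemma [17]. Together with the earlier results, it identifies three regimes.

**Corollary 2.** *For $K=2$, as $C\to\infty$,*
$$M^\star=\begin{cases}\Theta(\log C), & 2L\le N<3L,\\[2pt] \Theta(\log\log C), & 4L-L/(48\lceil\log C\rceil^2)\le N<4L,\\[2pt] 1,& N\ge4L.\end{cases}$$
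*If $L\ge480\cdot3^{C^2}$, the second line holds throughout $(4-1/160)L\le N<4L$.*

## V. CONCLUSION

Different sensing matrices can identify every common block sparsity pattern even when none of them meets the spark bound. Close to that bound, blocks of polylogarithmic length reduce the required number from nearly $\log C$ to $O(\log\log C)$, which is optimal for two active blocks. Below $(K+1)L$ rows, the order is $\log C$ for every block length.

We have not determined the order near the spark bound for $K\ge3$, or the smallest $N/L$ at which long blocks give a sublogarithmic order. For fixed $L$ and $(K+1)L\le N<2KL$, a factor $\log\log C$ remains between our bounds.

## APPENDIX

### A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Suppose signals with patterns $S\ne T$ have equal observations. For every $m$, their difference is a kernel vector supported in $S\cup T$ and non-zero on every block of $S\triangle T$. So no such block is exposed.

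Conversely, suppose all of $S\triangle T$ is masked in every matrix. A complex vector space is not a finite union of proper subspaces. Hence each $A^{(m)}_{S\cup T}$ has a kernel vector $z$ that is non-zero on all of $S\triangle T$. Put $x_i=z_i$ on $S\setminus T$ and $x'_i=-z_i$ on $T\setminus S$. On $S\cap T$, choose $x_i\notin\{0,z_i\}$ and put $x_i'=x_i-z_i$. Then $x$ and $x'$ have patterns $S$ and $T$ and give the same observation. ∎

We use the following standard selection lemma several times.

**Lemma 4.** *Let $q,t\ge2$.*

*(a) For $w\in\{1,2\}$, there is a list of $O(t^{w+1}\log q)$ sets $\Lambda\subseteq[q]$ such that, whenever $F\subseteq[q]$ and $|F|\le t$, every $w$-element subset of $F$ equals $\Lambda\cap F$ for a listed $\Lambda$.*

*(b) There is a list of $O(t2^t\log q)$ sets that does the same for all subsets of $F$.*

*Proof.* Include elements in $\Lambda$ independently, with probability $1/t$ in (a) and $1/2$ in (b). A given requirement is met with probability at least $1/(et^w)$ or $2^{-t}$, respectively. There are at most $(2q+1)^t$ requirements, so a union bound applies. ∎

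*Proposition 1.* If $N\ge2KL$, a generic matrix makes any $2K$ blocks independent.

For general $N\ge2L$, apply Lemma 4(a) with $q=C$, $t=2K$ and $w=1$. For each $\Lambda$, give the blocks in $\Lambda$ the first $L$ standard basis vectors, and give all other blocks the next $L$. This matrix exposes $a$ in $U$ when $\Lambda\cap U=\{a\}$.

Now let $N<2KL$ and $|U|=2K$. If the matrices are identical, take a non-zero vector in $\ker A_U$. Splitting its pattern into two parts of size at most $K$ violates Lemma 1. If every $N$ columns are independent, then any $N+1$ columns have a dependency involving all of them. So all of $U$ is masked, and splitting $U$ in half violates Lemma 1. ∎

### B. Proofs of Lemmas 2 and 3

*Lemma 2.* Put $k=2K$. Choose $v_1,\dots,v_C\in\mathbb C^k$, any $k$ of which are independent. Choose $d_1,\dots,d_p\in\mathbb C^{p-1}$ whose only linear relation, up to scaling, is $\sum_jd_j=0$. Define
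$$X_j(a)=\begin{bmatrix}d_j\otimes I_D\\ G_j(a)\end{bmatrix},\qquad Q_j(a)=I_k^{\otimes(j-1)}\otimes v_a\otimes I_k^{\otimes(p-j)},$$
and
$$B_a=\big[\,Q_1(a)\otimes X_1(a)\ \ \cdots\ \ Q_p(a)\otimes X_p(a)\,\big].$$
The block $B_a$ has $W$ columns.

Fix $U$ with $|U|\le k$. Extend $\{v_a:a\in U\}$ to a basis of $\mathbb C^k$, indexed by a set $U'$ consisting of $U$ and dummy indices. Pass to this basis in the $p$ row factors $\mathbb C^k$ and in the $p-1$ column factors $\mathbb C^k$. The column operations are invertible and stay within blocks, so they preserve exposure.

After reordering, $B_U$ becomes a direct sum over $\mathbf a\in(U')^p$ of the matrices
$$\big[X_j(a_j)\big]_{j:\ a_j\in U},$$
where the columns of $X_j(a_j)$ belong to block $a_j$.

Let $(z_j)$ be a kernel vector of one summand, with $z_j=0$ at dummy positions. The upper rows give $\sum_jd_j\otimes z_j=0$, so all $z_j$ are equal. A summand with a dummy index thus has zero kernel. For $\mathbf a\in U^p$, the lower rows show that the kernel has dimension $\nu(\mathbf a)$. Consequently
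$$\dim\ker B_U=\sum_{\mathbf a\in U^p}\nu(\mathbf a),$$
and every block occurring in no singular tuple of $U^p$ is exposed. In particular, each $B_a$ has independent columns.

Take the direct sum of $\lfloor L/W\rfloor$ copies of this construction. Pad each block to width $L$ with standard basis columns in rows used by nothing else. The blocks in $U$ now have rank equal to the left side of (2), and exposed blocks remain exposed.

Finally, multiply on the left by a generic matrix with $N$ rows. It is injective on each of the finitely many spans of blocks that have dimension at most $N$, so it preserves the corresponding kernels. Normalizing the columns completes the construction. ∎

*Lemma 3.* Enumerate $[C]^{p-1}$ as $\mathbf e^1,\dots,\mathbf e^R$. Given $\mathbf a$, let $\Sigma_r$ be the $p\times p$ weighted cyclic shift with weights
$$\mathbf 1[a_1=e^r_1],\ \dots,\ \mathbf 1[a_{p-1}=e^r_{p-1}],\ \ \mathbf 1[(\mathbf e^r,a_p)\notin H].$$
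Then $\Sigma_r^p$ is the product of these weights times $I_p$.

Let $\omega=e^{2\pi i/p}$ and $Z=\operatorname{diag}(1,\omega,\dots,\omega^{p-1})$. Orient the shift so that $Z\Sigma_r=\omega\Sigma_rZ$. Put
$$\Gamma_r=Z^{\otimes(r-1)}\otimes\Sigma_r\otimes I_p^{\otimes(R-r)},\qquad \Gamma=\sum_r\Gamma_r.$$
For $r<r'$ we have $\Gamma_{r'}\Gamma_r=\omega\Gamma_r\Gamma_{r'}$.

Whenever $YX=\omega XY$, the Gaussian binomial theorem gives $(X+Y)^p=X^p+Y^p$. By induction, and since $Z^p=I_p$,
$$\Gamma^p=\sum_r\Gamma_r^p=\mathbf 1[\mathbf a\notin H]\,I_D.$$
Thus $\Gamma$ is invertible outside $H$. On $H$ we have $\Gamma^p=0$, so $\dim\ker\Gamma\ge D/p$.

The matrix $\Gamma$ is linear in the weights, and each weight depends on one $a_j$ only. Hence $\Gamma=\sum_jG_j(a_j)$ for suitable matrices $G_j$. ∎

### C. Proof of Theorem 1

In both cases $s\le L$. One generic matrix therefore exposes every element of every set of at most $2K-1$ blocks. If $|S\cup T|=2K$, then $S\triangle T=S\cup T$. By Lemma 1, it remains to expose one element of each $2K$-set $U$.

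Label the blocks by distinct binary strings of length $\ell=\lceil\log C\rceil$. Write $x[i]$ for a bit of $x$, and $\delta(x,y)$ for the first position at which $x$ and $y$ differ. For $\Lambda\subseteq[\ell]$, define two sets of tuples.

- $H_2(\Lambda)$ consists of the pairs $(x,y)$ with $\delta(x,y)=\beta\in\Lambda$ and $x[\beta]=0$.
- $H_3(\Lambda)$ consists of the triples $(x,y,z)$ for which there are $\alpha<\beta$ in $\Lambda$ with $\delta(x,z)=\alpha$ and $\delta(x,y)=\beta$, and the bits of $x,y,z$ at positions $(\alpha,\beta)$ are $00,01,10$, respectively.

Take the lists of Lemma 4(a) for $q=\ell$, $t=2K$ and $w=1,2$. They contain $O(K^3\log\ell)$ sets in total.

*Claim.* For each $2K$-set $U$, there are a listed $\Lambda$, a value $p\in\{2,3\}$ and $b\in U$ such that $H_p(\Lambda)\cap U^p$ is non-empty and none of its tuples contains $b$.

Let $F$ be the set of values of $\delta$ on pairs from $U$. These are the branching levels of a binary tree with $2K$ leaves, so $2\le|F|\le2K-1$. Let $\alpha=\min F$, and choose $\beta\in F\setminus\{\alpha\}$.

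If some $b\in U$ has no partner $c\in U$ with $\delta(b,c)=\beta$, take $p=2$ and $\Lambda\cap F=\{\beta\}$.

Otherwise, every element has such a partner. Partners agree at position $\alpha$, and both bit values occur there. So $U$ contains partners $x,y$ with bits $00,01$ at $(\alpha,\beta)$, and partners $z,b$ with bits $10,11$. Since $\alpha=\min F$, we have $\delta(x,z)=\alpha$. Choose $\Lambda\cap F=\{\alpha,\beta\}$. Then $(x,y,z)\in H_3(\Lambda)$. Every tuple of $H_3(\Lambda)\cap U^3$ uses these same two positions, so none contains $b$. This proves the claim.

It now suffices to realize each $H_p(\Lambda)$ as the singular set of a pencil for which one singular tuple contributes at least $s$ to the subtracted term in (2). Lemma 2 then exposes $b$.

*Case (a).* For fixed $\beta$, or fixed $(\alpha,\beta)$, the conditions on a tuple are affine equations in its bits. Stack their left sides into a column vector. This is a pencil of width one, and it vanishes exactly when the conditions hold.

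Take the direct sum over all positions, or all pairs of positions. Use a constant non-zero column for those not contained in $\Lambda$. The resulting pencil has singular set $H_p(\Lambda)$ and width at most $\ell^2$. Hence $W\le12K^2\ell^2$ and $\lfloor L/W\rfloor\ge s$.

*Case (b).* Use Lemma 3. For $p=2,3$ we have $W\le12K^23^{C^2}\le L/10$. By (3), one singular tuple contributes at least $0.9L/(36K^2)=L/(40K^2)\ge s$. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Label the blocks by distinct words of $t$ symbols, each symbol being a string of $w$ bits. Take
$$w=\big\lceil\sqrt{\log C\log\log C}\,\big\rceil,\qquad t=\lceil(\log C)/w\rceil.$$
For symbols $u\ne v$, let $\psi(u,v)$ record their first differing bit position and the bit of $u$ there. Put $\psi(u,u)=*$. Since $u$ and $v$ have opposite bits at the recorded position,
$$\psi(v,v')\ne\psi(u,v)\qquad\text{for all }u\ne v\text{ and all }v'. \tag{4}$$

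For words $x\ne y$ that first differ in symbol $i$, define the color
$$\chi(x,y)=\big(i,\ x_i,\ y_i,\ \psi(x_1,y_1),\dots,\psi(x_t,y_t)\big).$$
Note that $\chi(x,y)$ determines $\chi(y,x)$. The number of possible colors is $q=t\,2^{2w}(2w+1)^t$, so $\log q=O(\sqrt{\log C\log\log C})$.

Say that $a$ *avoids* $\{x,y\}$ if no word $b\ne a$ has $\chi(a,b)\in\{\chi(x,y),\chi(y,x)\}$.

*Claim.* Among any three distinct words, one avoids the other two.

Let $i$ be the first position where the words $x,y,z$ do not all agree. If $x_i,y_i,z_i$ are distinct, then $z$ avoids $\{x,y\}$, because a color records the symbols at the first difference.

Otherwise, assume $x_i=y_i\ne z_i$. Let $h$ be the first position where $x$ and $y$ differ. If $z_h\notin\{x_h,y_h\}$, then again $z$ avoids $\{x,y\}$.

By symmetry, the remaining case is $z_h=x_h\ne y_h$. Here $x$ avoids $\{y,z\}$. Indeed, $\chi(x,b)=\chi(z,y)$ would require $x_i=z_i$. Also, $\chi(x,b)=\chi(y,z)$ would require $\psi(x_h,b_h)=\psi(y_h,x_h)$, contrary to (4). This proves the claim.

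Apply Lemma 4(b) to the $q$ colors, with $|F|\le4K^2$. For each of the $O_K(\log q)$ listed sets $\Lambda$, apply Lemmas 3 and 2 with $p=2$ and $H=\chi^{-1}(\Lambda)$. Here $W=4K2^C$, so $L\ge2K^2W$.

Fix $S\ne T$, and put $U=S\cup T$ and $j=|S\triangle T|$. Then $1\le j\le2K$ and $|U|\le K+j/2$. Averaging the claim over the triples in $S\triangle T$ gives an element $a\in S\triangle T$ that avoids at least
$$\binom j3\Big/j=\frac{(j-1)(j-2)}6$$
unordered pairs from $S\triangle T$.

Among the colors occurring on $U$, choose $\Lambda$ to contain exactly the colors of these pairs, in both orders. Then $a$ occurs in no tuple of $H\cap U^2$, and $|H\cap U^2|\ge(j-1)(j-2)/3$.

Put $g_j=(j-1)(j-2)/(24K)\le K/6$. By (3), the left side of (2) is at most
$$(K+j/2-g_j)L+g_jW.$$
The coefficient of $L$ increases with $j$ on $1\le j\le2K$. At $j=2K$ it equals $11K/6+1/4-1/(12K)$. Moreover, $g_jW\le KW/6\le L/(12K)$. Thus (2) holds and $a$ is exposed. Lemma 1 completes the proof. ∎

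*Corollary 1.* A random map $[C]\to[C_0]$ fails to be injective on a given $2K$-set with probability at most $(2K)^2/C_0\le C_0^{-1/2}$. By a union bound, there are $\lfloor4K\log C/\log C_0\rfloor+1$ maps such that one of them is injective on each $2K$-set.

Theorem 2 applies to $C_0$ blocks. For each of these maps $h$ and each matrix $B$ from that theorem, form the matrix whose $i$th block is $B_{h(i)}$. When $h$ is injective on $S\cup T$, the exposure condition for $h(S),h(T)$ transfers to $S,T$. Multiplying the two counts gives the bound. ∎

### E. Proof of Theorem 3

Let $\phi_m(i)\in\mathbb C^\Delta$ list all square minors of $A_i^{(m)}$, including the empty minor $1$. By Laplace expansion, every minor of a concatenation of blocks is a multilinear function of their vectors $\phi_m(i)$.

Put $\epsilon=1/(8K^2M)$, and suppose $C\ge\epsilon^{-\Delta M}$. Start with $X=[C]$ and write $E_m=\operatorname{span}\phi_m(X)$. Whenever a proper subspace of some $E_m$ contains $\phi_m(i)$ for more than $\epsilon|X|$ indices $i\in X$, replace $X$ by those indices.

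Each replacement lowers $\sum_m\dim E_m$, which lies between $M$ and $\Delta M$. So the process ends with
$$|X|\ge\epsilon^{(\Delta-1)M}C\ge8K^2.$$

Let $r_m$ be the largest rank of a concatenation of $2K-1$ blocks of $A^{(m)}$ from $X$, with repetitions allowed. Some minor of order $r_m$ gives a non-zero multilinear form on $E_m^{2K-1}$.

Substitute the vectors $\phi_m(i)$ of independent uniform indices $i\in X$, one argument at a time. At each step, the vectors that make the remaining form vanish identically constitute a proper subspace of $E_m$. The form therefore evaluates to zero with probability at most $(2K-1)\epsilon$.

Now draw $2K$ independent uniform indices from $X$. The probability that some $2K-1$ of them fail to attain rank $r_m$, for some $m$, is at most $2K(2K-1)M\epsilon<1/2$. The probability of a repeated index is below $1/4$. Hence there is a $2K$-set $U$ with
$$\operatorname{rank}A^{(m)}_{U\setminus\{i\}}=r_m\qquad\text{for all }i\in U\text{ and all }m.$$

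In each matrix, then, either every element of $U$ is exposed or none is. The first alternative would give $\operatorname{rank}A_U^{(m)}=2KL>N$. So all of $U$ is masked in every matrix, and splitting $U$ in half violates Lemma 1. ∎

### F. Proof of Theorem 4

Suppose $C>2^{(M+1)(K-1)}$. For a set $R$ and $i\notin R$, the *profile* of $i$ over $R$ is the set of $m$ for which $A^{(m)}$ exposes $i$ in $R\cup\{i\}$. Over $R_0=\emptyset$, all elements of $X_0=[C]$ have profile $[M]$.

For $j=1,\dots,K-1$, choose $b_j\in X_{j-1}$ and put $R_j=R_{j-1}\cup\{b_j\}$. Let $X_j$ be a largest subset of $X_{j-1}\setminus\{b_j\}$ whose elements have the same profile over $R_j$. Since $|X_j|\ge(|X_{j-1}|-1)/2^M$, induction gives $|X_j|>2^{(M+1)(K-1-j)}$. So we can choose distinct $a,b\in X_{K-1}$. Put $R=R_{K-1}$.

If $m$ is outside their common profile over $R$, then $a$ and $b$ are both masked in $R\cup\{a,b\}$.

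If $m$ is in that profile, then it is in every earlier profile of $a$. It is therefore in the profile of each $b_j$ over $R_{j-1}$. It follows that $A^{(m)}_{R\cup\{a\}}$ and $A^{(m)}_{R\cup\{b\}}$ have independent columns. But $A^{(m)}_{R\cup\{a,b\}}$ has $(K+1)L>N$ columns. It has a non-zero kernel vector, which must be non-zero on both $a$ and $b$.

Thus $S=R\cup\{a\}$ and $T=R\cup\{b\}$ violate Lemma 1. ∎

### G. Proof of Theorem 5

Color each set $e$ of blocks by
$$\chi(e)=\{m:\ A^{(m)}\text{ has a kernel vector with pattern exactly }e\}.$$
There are at most $q=2^M$ colors. Call a $2K$-set $U$ *balanced* if, for every $e\subset U$ with $2\le|e|<2K$, the subsets of $U$ with color $\chi(e)$ cover $U$.

A $K$-identifying family has no balanced set. Indeed, for each $m$, the matrix $A_U^{(m)}$ has a non-zero kernel vector, whose pattern $e$ has at least two elements. Either $e=U$, or the subsets of color $\chi(e)$ are patterns of kernel vectors that cover $U$. In both cases all of $U$ is masked. Splitting $U$ in half violates Lemma 1.

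Apply Ramsey's theorem [12] successively to subsets of sizes $2,\dots,2K-1$. If $C$ is large in terms of $K$ and $M$ alone, we obtain a $2K$-set on which the color of a proper subset with at least two elements depends only on its size. This set is balanced, which proves the first assertion.

Now let $K=2$, and suppose $C\ge2^{10q^6}$. Put $r=q^2+1$ and $P=q^{r+\binom r2}$, so that $2P\le2^{5q^5}$.

Start with $X=[C]$. Whenever a subset of size at least $|X|/(2P)$ lacks a color that occurs on pairs in $X$, replace $X$ by that subset. There are at most $q$ replacements, so finally $|X|\ge2^{5q^6}$.

Every $q$-coloring of the pairs of $q^{qr}$ points has a monochromatic $r$-set [12]. Hence $X$ contains an $r$-set $Y$ whose pairs all have one color $\gamma$.

Classify each $c\in X\setminus Y$ by the colors $\chi(\{x,c\})$ and $\chi(\{x,y,c\})$, for distinct $x,y\in Y$. There are at most $P$ classes, so one has size at least $(|X|-r)/P\ge|X|/(2P)$. By the choice of $X$, that class contains a pair $\{c,d\}$ of color $\gamma$.

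Since $r>q^2$, there are distinct $a,b\in Y$ with $\chi(\{a,c\})=\chi(\{b,c\})$ and $\chi(\{a,c,d\})=\chi(\{b,c,d\})$. Omitting braces, we now have
$$\chi(ab)=\chi(cd),\qquad \chi(ac)=\chi(ad)=\chi(bc)=\chi(bd),$$
$$\chi(abc)=\chi(abd),\qquad \chi(acd)=\chi(bcd).$$
Each of these four groups covers $\{a,b,c,d\}$, so this set is balanced. A $2$-identifying family must therefore satisfy $\log C<10\cdot2^{6M}$, which gives the stated bound. ∎
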